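# Lower Bounds on the Uniform Convergence Rate of Newton-Type Methods for Second-Order-Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared smoothing Newton method of Chen, Sun and Sun converges quadratically on each strongly monotone affine second-order-cone complementarity problem. We determine how much of this rate is uniform over problems of fixed conditioning. Our lower bounds hold for every deterministic method that learns about the (possibly nonsymmetric) map $F$ only by solving linear systems $Px+QF(x)=b$ of its own choice. On a product of $p\ge5(k+1)^2$ cones, $k$ such systems cannot beat the linear Peaceman–Rachford bound by more than one step and a factor 4. For ill-conditioned problems this forces $\Omega(\sqrt p)$ systems. For any $p$, and cones of sufficiently large dimension, the optimal number of systems for accuracy $\epsilon$ is $p\log_2(1+p^{-1}\log_2(1/\epsilon))+O(p)$. The best uniform order of convergence is therefore $2^{1/p}$. On well-conditioned problems, the squared smoothing Newton method with unit steps and small parameters meets this bound with $p+1$ in place of $p$.

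**Keywords:** second order cone, smoothing Newton method, quadratic convergence, lower bound, oracle complexity

## 1 Introduction

Chen, Sun and Sun [5] proved that the squared smoothing function of the second order cone is strongly semismooth. They deduced that a smoothing Newton method in the style of [16] converges quadratically for the second order cone complementarity problem (SOCCP) when the map is smooth and strongly monotone. Related results now cover regularized methods [8], symmetric cones [17] and semidefinite programs [10]. These rates are asymptotic, with constants that depend on the solution. For a smooth equation, by contrast, bounds on the derivatives and on the inverse Jacobian give a local iteration count of $\log_2\log(1/\epsilon)+O(1)$ for a whole class of problems. We ask whether the theorem of [5] can be improved in this way, perhaps with another complementarity function, smoothing or line search.

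It cannot, even for affine maps. Consider a product of $p$ cones and a conditioning parameter $\alpha\in(0,1)$, defined in Section 2. For deterministic methods that access the map only through linear systems of Newton type, we prove the following.

- If $p\ge5(k+1)^2$, the best worst-case error after $k\ge1$ systems lies between $\alpha^{k+1}/4$ and $\alpha^k$.
- If the cones have sufficiently large dimension, the best worst-case number of systems for accuracy $2^{-L}$ is $p\log_2(1+L/p)+O_\alpha(p)$.

The hard matrices are nonsymmetric. Methods that read the entries of the matrix, or multiply by its transpose, are outside the model.

We know of no earlier lower bound in this model. The closest oracle bounds hide a nonlinear function from the method. They include [4] for root finding, [2] for second-order minimization and [15] for contractions. Here the nonlinearity is known, and the method may choose any linearization of it. The lower bounds in [1, 18] concern particular families of interior-point methods. On the positive side, mesh independence of semismooth Newton methods is proved in [9] under a complementarity assumption, and a polynomial iteration bound for a path-following smoothing Newton method is given in [6]. Our proofs use the resisting oracle of Nemirovski and Yudin [14] and the barrier argument of Batson, Spielman and Srivastava [3].

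Section 2 describes the model. The two lower bounds are proved in Sections 3 and 4. Section 5 gives a uniform version of the semismoothness theorem of [5], and Section 6 uses it to obtain matching upper bounds.

## 2 Preliminary results

Let $\mathcal K^n=\{(s_1,s_2)\in\mathcal R\times\mathcal R^{n-1}\mid s_1\ge\|s_2\|\}$ and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_p}\subset\mathcal R^N$. Norms are Euclidean, and $e_j\in\mathcal R^N$ is the unit vector on the axis of the $j$th cone. A vector $s\in\mathcal R^n$, $n\ge2$, has the eigen-decomposition
$$s=\lambda_1u_1+\lambda_2u_2,\qquad \lambda_i=s_1+(-1)^i\|s_2\|,\qquad u_i=\tfrac12\big(1,(-1)^is_2/\|s_2\|\big),$$
where $s_2/\|s_2\|$ means any unit vector if $s_2=0$. Scalar functions act on the eigenvalues, block by block. The map $s\mapsto|s|$ is nonexpansive and preserves norms, and $s_+=(s+|s|)/2$ is the projection onto $\mathcal K$ [7]. In a single block,
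$$|s|=\Big(\|s_2\|,\ \frac{s_1}{\|s_2\|}s_2\Big)\quad\text{if } |s_1|<\|s_2\|.\tag{2.1}$$

For $F(x)=Mx+q$, the SOCCP asks for $x\in\mathcal K$ with $F(x)\in\mathcal K$ and $x^TF(x)=0$. We fix $\alpha\in(0,1)$ and assume that
$$A=(I-M)(I+M)^{-1}\quad\text{exists and satisfies}\quad\|A\|\le\alpha.\tag{2.2}$$
Then $F$ is strongly monotone with modulus $\frac{1-\alpha}{1+\alpha}$ and Lipschitz with constant $\frac{1+\alpha}{1-\alpha}$. Every strongly monotone affine map satisfies (2.2) for some $\alpha<1$.

In Minty's variables [12] $s=x-F(x)$ and $t=x+F(x)$, the SOCCP becomes
$$s=At+c,\qquad t=|s|,\tag{2.3}$$
where $c=-(I+A)q$. Every pair $(A,c)$ with $\|A\|\le\alpha$ comes from exactly one $F$. By contraction, (2.3) has a unique solution $(s^*,t^*)$, and $x^*=(s^*+t^*)/2=s^*_+$. We denote by $\mathcal P_\alpha$ the class of problems satisfying (2.2) and
$$\|x^*\|^2+\|F(x^*)\|^2=\|t^*\|^2\le1.$$

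**Definition 2.1** *A query is a triple $(P,Q,b)$ with $P,Q\in\mathcal R^{N\times N}$ and $b\in\mathcal R^N$. An answer is a nonzero triple $(x,y,\tau)$ with $\tau\in\{0,1\}$ and*
$$y=Mx+\tau q,\qquad Px+Qy=\tau b.\tag{2.4}$$
*A Newton-type method chooses each query, and its output, as an arbitrary function of $\mathcal K$, $\alpha$ and the previous answers. Its error is the supremum, over $\mathcal P_\alpha$ and over all answers, of the distance from its output to $x^*$. The infimum of this error over methods with $k$ queries is denoted by $\mathrm{err}_k$.*

An answer always exists, since (2.4) amounts to $N$ homogeneous equations in $(x,\tau)$. If $P+QM$ is nonsingular, the only answer is $(x,F(x),1)$, where $x$ solves $Px+QF(x)=b$.

An evaluation of $F$ is one query. So is a Newton equation $(P+QM)d=r$ at a point where $F$ is known. The subsequent line search is free, because $F$ is then known on the whole line. Hence Algorithm 5.1 of [5] uses one query per iteration. The same holds for the Newton step of any other complementarity or smoothing function, and for a primal-dual interior-point step. Each corrector step counts as another query.

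The Peaceman–Rachford iteration [11] sets $t^0=0$, obtains $s^i$ by solving $x+F(x)=t^i$, and puts $t^{i+1}=|s^i|$. Since $\|s^i-s^*\|\le\alpha^{i+1}$, the output $s^{k-1}_+$ shows that
$$\mathrm{err}_k\le\alpha^k.\tag{2.5}$$

In the lower bounds we fix $c$ and modify $A$ as the queries arrive. Call $t=x+y$ the *$t$-part* of an answer. The first equation in (2.4) is equivalent to $x-y=At+\tau c$. Thus an answer for $A$ is also an answer for every matrix that agrees with $A$ on its $t$-part. Below we specify answers only up to a nonzero factor.

**Lemma 2.2** *Fix $A$, $c$, a query and a linear functional $\ell$ on $\mathcal R^N$. One of the following holds.*

*(a) There is an answer for $A$ whose $t$-part lies in the kernel of $\ell$.*

*(b) There is an affine map $v\mapsto y(v)$ such that $\ell(y(v))=1$ and $y(v)$ is the $t$-part of an answer for the matrix $A+v\ell(\cdot)$.*

**Proof.** Write the query as $\mathcal E(s,t,\tau)=0$, where $\mathcal E$ is linear with values in $\mathcal R^N$. Consider the linear map $\Lambda(t,\tau)=(\mathcal E(At+\tau c,t,\tau),\ell(t))$ of $\mathcal R^{N+1}$ into itself. If it is singular, (a) holds. Otherwise, solving $\Lambda(t,\tau)=(-\mathcal E(v,0,0),1)$ gives (b). $\square$

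The solution of (2.3) does not depend affinely on $v$. Both lower bounds exploit this difference.

## 3 A lower bound for many cones

In this section each query is met by moving one more block of $s^*$ away from the apex of its cone. The block is selected by the following variant of the upper barrier lemma of [3]. For a symmetric $X$ with eigenvalues $\theta>\lambda_1\ge\lambda_2\ge\cdots$, let $\Psi_\theta(X)=\sum_{i=1}^h(\theta-\lambda_i)^{-1}$.

**Lemma 3.1** *Let $0\preceq X\prec\theta I$ have rank less than $h$ on a space of dimension at least $h$, and let $\Psi_\theta(X)\le2h$. Let $C>0$, and let $\Pi=\sum_{j\in\mathcal I}g_jg_j^T$ be an orthogonal projector of rank at most $h$, where $|\mathcal I|\ge4hC$. Put $\theta'=\theta+1/(2h)$. Then for some $j$ the matrix $X'=X+Cg_jg_j^T$ satisfies $X'\prec\theta'I$ and $\Psi_{\theta'}(X')\le2h$.*

**Proof.** Let $Z=(\theta'I-X)^{-1}$ and $D=\Psi_\theta(X)-\Psi_{\theta'}(X)$. Then
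$$\operatorname{tr}(\Pi Z)\le2h,\qquad \operatorname{tr}(\Pi Z^2)\le\sum_{i=1}^h(\theta'-\lambda_i)^{-2}\le2hD.$$
By averaging, some $g=g_j$ satisfies $g^TZ^2g/D+g^TZg\le1/C$. The case $g=0$ is trivial. Otherwise $Cg^TZg<1$, so $X'\prec\theta'I$. As $X$ and $X'$ have rank at most $h$, the Sherman–Morrison formula gives
$$\Psi_{\theta'}(X')-\Psi_{\theta'}(X)=\operatorname{tr}(\theta'I-X')^{-1}-\operatorname{tr}Z=\frac{Cg^TZ^2g}{1-Cg^TZg}\le D.\qquad\square$$

**Theorem 3.2** *For any $n_1,\dots,n_p\ge1$ and any $k$ with $5(k+1)<p$,*
$$\mathrm{err}_k\ge\frac12\,\alpha^{k+1}\Big(1-\frac{5(k+1)}p\Big)^{(k+1)/2}.$$

**Proof.** Put $h=k+1$, $C=p/(5h)$, $\rho=\alpha(1-1/C)^{1/2}$ and $c=(1-\rho^2)^{1/2}e_1$. Let $V=\operatorname{span}\{e_2,\dots,e_p\}$. We maintain a matrix $A$ with solution $(s^*,t^*)$, a subspace $U$, a linear functional $\ell$, a set $\mathcal I\subset\{2,\dots,p\}$ of unused blocks, and an operator $0\preceq X\prec I$ on $V$. Define the quadratic form
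$$W(t)=\min\{\xi^T(I-X)\xi\mid\xi\in V,\ e_j^T\xi=e_j^Tt\text{ for all }j\in\mathcal I\}.$$
It satisfies $0\le W(t)\le\|t\|^2$. The following properties will be preserved.

(i) All answers given so far are answers for $A$, and their $t$-parts span $U$.

(ii) $e_j^TA=0$ for $j\in\mathcal I$, and $s^*,t^*\in\operatorname{span}\{e_j\mid j\notin\mathcal I\}$.

(iii) $\ell$ vanishes on $U$, and $\delta:=\ell(t^*)\ge0$ satisfies $\|t^*\|^2+\delta^2/(1-\rho^2)=1$.

(iv) $\|At\|^2+\ell(t)^2\le\alpha^2(\|t\|^2-W(t))$ for all $t$.

By (iii) and (iv), the problem belongs to $\mathcal P_\alpha$. Initially $A=0$, $X=0$, $U=\{0\}$, $\mathcal I=\{2,\dots,p\}$ and $\ell(t)=\rho e_1^Tt$, so that $\delta=\rho(1-\rho^2)^{1/2}$.

There will be at most $h$ updates. Each removes one index from $\mathcal I$ and applies Lemma 3.1, starting from $\theta=1/2$. Thus $|\mathcal I|\ge p-h\ge4hC$ before each update, and $X\prec I$ throughout.

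*Answering a query.* Apply Lemma 2.2. In case (a) we give that answer, enlarge $U$, and change nothing else.

In case (b), project $U+\mathcal Ry(0)$ orthogonally into $\operatorname{span}\{e_j\mid j\in\mathcal I\}$, and let $\Pi$ be the orthogonal projector onto the image. Its rank is at most $k$. Apply Lemma 3.1 to the vectors $g_j=\Pi e_j$, $j\in\mathcal I$, to obtain $j$, $g=g_j$ and $X'$. Let $W'$ be the form associated with $X'$ and $\mathcal I'=\mathcal I\setminus\{j\}$. The minimizer $\xi$ for $W(t)$ is feasible for $W'(t)$ and has $g^T\xi=g^Tt$. Hence
$$W'(t)\le W(t)-C(g^Tt)^2.\tag{3.1}$$

The vector $e_j-g$ is orthogonal to $U$, $y(0)$ and $t^*$. Since $y(\cdot)$ is affine, $(e_j-g)^Ty(v)$ is linear in $v$. We can therefore choose $v\in\{e_j,-e_j\}$ so that $y=y(v)$ satisfies
$$\beta:=(e_j-g)^Ty\le0.$$
We give the answer with $t$-part $y$.

*Updating the problem.* Fix $r>0$. For $\lambda,\nu\in\mathcal R$ and $u\in U$, put
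$$t=\lambda t^*+\nu y+u,\qquad t'=t+\lambda re_j,\qquad s'=At+(\nu+\lambda r)v.$$
We have $\ell(t)=\lambda\delta+\nu$, $e_j^Tt=\nu\beta+g^Tt$ and $v^TA=0$. By (iv),
$$\begin{aligned}\alpha^2\|t'\|^2-\|s'\|^2&\ge(\lambda\delta+\nu)^2-(\nu+\lambda r)^2+\alpha^2\big(W(t)+2\lambda r(\nu\beta+g^Tt)+\lambda^2r^2\big)\\&\ge\lambda^2\big(\delta^2-(1-\rho^2)r^2\big)+2\lambda\nu(\delta-r+\alpha^2\beta r)+\alpha^2W'(t').\end{aligned}\tag{3.2}$$
The second inequality uses $2\lambda r\,g^Tt\ge-C(g^Tt)^2-\lambda^2r^2/C$, then (3.1), and finally $W'(t)=W'(t')$.

Choose $r=\delta/(1-\alpha^2\beta)\le\delta$, which removes the mixed term, and let
$$\delta'=\big(\delta^2-(1-\rho^2)r^2\big)^{1/2}\ge\rho\delta.$$
Then
$$\|s'\|^2+(\lambda\delta')^2\le\alpha^2(\|t'\|^2-W'(t')).$$
So $t'\mapsto(s',\lambda\delta')$ is a well-defined linear map on a subspace, and it is bounded by a Euclidean seminorm. It extends to $\mathcal R^N$ with the same bound and the same range: factor out the kernel of the seminorm and compose with an orthogonal projection. Call the extension $(A',\ell')$.

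Taking $\lambda=0$ shows that $A'=A$ on $U$, that $A'y=Ay+v$, and that $\ell'$ vanishes on $U'=U+\mathcal Ry$. Taking $(\lambda,\nu,u)=(1,0,0)$ shows that the solution for $A'$ is $(s^*+rv,\ t^*+re_j)$ and that $\ell'(t^*+re_j)=\delta'$. Hence (i)–(iv) hold again.

*Conclusion.* After $k$ queries we have $\delta\ge\rho^{k+1}(1-\rho^2)^{1/2}$. Make one more update without a query, forming $\Pi$ from $U$ alone and taking $v=e_j$ and $\nu=0$. There is now no mixed term in (3.2), so we may choose $r=\delta(1-\rho^2)^{-1/2}\ge\rho^{k+1}$ and $\delta'=0$. Both $A$ and $A'$ define problems in $\mathcal P_\alpha$ that are consistent with all the answers. Their solutions $x^*$ differ by $re_j$. The output is therefore at distance at least $\rho^{k+1}/2$ from one of them. $\square$

**Corollary 3.3** *If $k\ge1$ and $p\ge5(k+1)^2$, then $\alpha^{k+1}/4\le\mathrm{err}_k\le\alpha^k$. If in addition $\alpha\ge1-p^{-1/2}$, then $\mathrm{err}_k>1/8$.*

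**Proof.** Use Theorem 3.2, (2.5) and $(1-1/h)^{h/2}\ge1/2$ for $h=k+1\ge2$. Under the additional assumption, $\alpha^h\ge1-h/\sqrt p>1/2$. $\square$

Thus the factor $\sqrt p$, familiar from short-step interior-point bounds [13], is unavoidable for Newton-type methods on ill-conditioned monotone problems. The case $n_j=1$ is the ordinary linear complementarity problem.

## 4 A lower bound for any number of cones

Theorem 3.2 uses each cone once. We now use the curvature of a cone to resist many queries in succession.

**Theorem 4.1** *If $n_j\ge2k+4$ for all $j$, then*
$$\mathrm{err}_k\ge\Big(\frac{\alpha}{128}\Big)^{1+3p(2^{k/p}-1)}.$$

**Proof.** Put $a=\alpha/8$. Let $c$ be a vector of norm $1/2$ in the first block, orthogonal to $e_1$. Divide the queries into $p$ consecutive phases of lengths $m_j\in\{\lfloor k/p\rfloor,\lceil k/p\rceil\}$.

All matrices below have the form $\sum_lv_lz_l^T$, where the $z_l$ are mutually orthogonal and have norm at most 1. The $i$th query of phase $j$ contributes at most one term, with
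$$v_l=a(\pm2^{-i}e_j\pm w_l).$$
Here $w_l$ is a unit vector in block $j$, orthogonal to $e_j$, to $c$ and to the other vectors $w_{l'}$. At the end we add one term of this kind without the axial component.

Since $\sum_{i\ge1}4^{-i}=1/3$, such a matrix has norm at most $2a\le\min\{\alpha,1/4\}$. Moreover, its solution has $\|s^*\|\le2/3$, and every block $(s_1,s_2)$ of $s^*$ satisfies
$$|s_1|\le\|s_2\|/\sqrt3.\tag{4.1}$$
In particular the problem lies in $\mathcal P_\alpha$. For two such matrices with solutions $(s,t)$ and $(s',t')$, equation (2.3) gives
$$\|t-t'\|\le\|s-s'\|\le\tfrac43\|(A-A')t\|.\tag{4.2}$$

Let $U$ be the span of the $t$-parts of the answers given so far. We maintain a matrix $A$ of the above form that is consistent with these answers and has all $z_l\in U$. Put $\delta=\operatorname{dist}(t^*,U)$, and let $u$ be the unit vector with $u\perp U$ and $u^Tt^*=\delta$. Initially $A=0$ and $\delta=1/2$.

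Let $\delta_0$ be the value of $\delta$ at the start of phase $j$. For every matrix considered in that phase,
$$\text{block }j\text{ of }s^*\text{ has norm at most }2\delta_0.\tag{4.3}$$
For $j=1$ this follows from $\|s^*\|\le2/3$. For $j>1$ the block is zero at the start of the phase. All later matrices agree with the starting matrix on the starting subspace $U$, so (4.3) follows from (4.2).

*Answering a query.* Consider the $i$th query of phase $j$, put $\eta=2^{-i}$, and apply Lemma 2.2 with $\ell(t)=u^Tt$. In case (a) we give that answer and keep $A$. Then $\delta$ is unchanged.

In case (b), choose a unit vector $w$ in block $j$ orthogonal to $e_j$, $c$, $u$, $U$ and the earlier $w_l$. This imposes at most $2k+3$ conditions. For $\xi,\zeta\in\{1,-1\}$ put
$$v_{\xi\zeta}=a(\xi\eta e_j+\zeta w),$$
and let $(s^{\xi\zeta},t^{\xi\zeta})$ be the solution for $A+v_{\xi\zeta}u^T$. The reflection $I-2ww^T$ commutes with $|\cdot|$ and $A$, and fixes $c$, $u$ and $e_j$. It therefore interchanges the solutions for $\zeta=\pm1$. Writing $(s_1,s_2)$ for block $j$, we see that
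$$\theta_\xi=u^Tt^{\xi\zeta},\qquad\omega_\xi=s_1^{\xi\zeta}/\|s_2^{\xi\zeta}\|$$
do not depend on $\zeta$. By (4.2), $\theta_\xi\ge2\delta/3$. Hence $w^Ts^{\xi\zeta}=a\zeta\theta_\xi\ne0$, so $\omega_\xi$ is defined. Now (2.1) and (4.1) give
$$w^Tt^{\xi\zeta}=a\zeta\omega_\xi\theta_\xi.\tag{4.4}$$

We next separate $\omega_+$ from $\omega_-$. With $D=2a\eta\theta_-$ we have
$$s^{++}-s^{-+}=De_j+(A+v_{++}u^T)(t^{++}-t^{-+}).$$
By (4.2), the last term has norm at most $D/3$. Using $|\omega_-|\le1$ and (4.3), we obtain
$$\omega_+-\omega_-=\frac{s_1^{++}-s_1^{-+}-\omega_-(\|s_2^{++}\|-\|s_2^{-+}\|)}{\|s_2^{++}\|}\ge\frac{D/3}{2\delta_0}\ge\frac{2a\eta\delta}{9\delta_0}.$$

Since $y(\cdot)$ is affine, $\sum_{\xi,\zeta}\xi\zeta\,y(v_{\xi\zeta})=0$. Consequently,
$$\sum_{\xi,\zeta}\xi\zeta\big(a\zeta\omega_\xi-w^Ty(v_{\xi\zeta})\big)=2a(\omega_+-\omega_-).$$
For one pair $(\xi,\zeta)$, the numbers $\beta=a\zeta\omega_\xi$ and $\beta'=w^Ty(v_{\xi\zeta})$ therefore satisfy
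$$|\beta-\beta'|\ge\Delta:=\frac{a^2\eta\delta}{9\delta_0}.$$
Here $\Delta\le\frac a2(\omega_+-\omega_-)\le1$. We give the answer with $t$-part $y=y(v_{\xi\zeta})$ and put $U'=U+\mathcal Ry$.

*Updating the problem.* Project onto the plane with orthonormal basis $(u,w)$. The subspace $U'$ goes to the line through $(1,\beta')$, and by (4.4) the point $t^{\xi\zeta}$ goes to $\theta_\xi(1,\beta)$. As $|\beta|\le1$,
$$\operatorname{dist}(t^{\xi\zeta},U')\ge\frac{\theta_\xi|\beta-\beta'|}{\sqrt{1+\beta'^2}}\ge\frac{\theta_\xi|\beta-\beta'|}{2+|\beta-\beta'|}\ge\frac{2\delta\Delta}9.$$

Let $z$ be the projection of $u$ onto $U'$, and put $A'=A+v_{\xi\zeta}z^T$. Since $z\perp U$, this matrix has the required form. It agrees with $A+v_{\xi\zeta}u^T$ on $U'$, so it is consistent with all the answers. Let $(s',t')$ be its solution and $\delta'=\operatorname{dist}(t',U')$. By (4.2),
$$\|t'-t^{\xi\zeta}\|\le\tfrac43\|v_{\xi\zeta}\|\,|(u-z)^Tt'|\le\delta'/3.$$
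Hence $\frac43\delta'\ge\frac29\delta\Delta$. With $\kappa=(a/16)^2$, this yields
$$\frac{\delta'}{\delta_0}\ge\frac{a^2\eta}{54}\Big(\frac\delta{\delta_0}\Big)^2\ge4\kappa\,2^{-i}\Big(\frac\delta{\delta_0}\Big)^2.$$

*Conclusion.* By induction, $\delta/\delta_0\ge2^i\kappa^{2^i-1}$ after $i$ queries of a phase. This bound decreases with $i$, so it also survives case (a). After all the phases,
$$\delta\ge\tfrac12\kappa^S,\qquad S=\sum_{j=1}^p(2^{m_j}-1)\le\tfrac32\,p\,(2^{k/p}-1).$$
The last inequality follows from $2^x\ge1+x\ln2$, applied to the fractional part of $k/p$.

Finally choose one more $w$ as above. Both matrices $A\pm awu^T$ are consistent with all the answers. As in (4.4), their solutions satisfy $w^Tx^*=\pm a\theta(1+\omega)/2$, with $\theta\ge2\delta/3$ and $|\omega|\le1/\sqrt3$. The error on one of them is thus at least $a\delta/8\ge(a/16)^{1+2S}$. $\square$

Some condition on the dimension is necessary, since $N+1$ queries determine $F$.

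## 5 Uniform strong semismoothness of the squared smoothing function

To show that Theorem 4.1 is sharp, we need to know how the constant in [5, Theorem 4.2] depends on the base point. From now on all $n_j\ge2$.

In a single block let $f(s,\nu)=\sqrt{s^2+\nu^2e}$, where $e=(1,0)$ and the square is taken in the Jordan product $\circ$. Let $\mathcal L_s$ be the matrix of $y\mapsto s\circ y$. By [5, Lemma 4.1], it is symmetric, with eigenvalue $\lambda_i$ on $u_i$ and eigenvalue $(\lambda_1+\lambda_2)/2$ on the orthogonal complement of $u_1,u_2$. By [5, (4.10)], for $\nu\ne0$,
$$J:=f'_s=\mathcal L_f^{-1}\mathcal L_s,\qquad f'_\nu=\nu\mathcal L_f^{-1}e.$$
In this eigenbasis the Cauchy–Schwarz inequality gives $J^2+f'_\nu(f'_\nu)^T\preceq I$. Hence $\|f'\|\le1$ and $f$ is nonexpansive. For $\nu=0$ we define $J$ as its limit as $\nu\downarrow0$.

**Theorem 5.1** *Let $a\ge b$ be the absolute values of the eigenvalues of $s$. Let $d=\|(\hat s-s,\nu)\|$ and $R=|s|-J(\hat s,\nu)s$. Then $\|R\|\le2\min\{a,d\}$. If $a>0$, then also*
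$$\|R\|\le\frac{11d^2}a+\begin{cases}2b&\text{in all cases},\\2\nu^2/b&\text{if }d<b/4.\end{cases}$$

**Proof.** By taking limits we may assume $\nu\ne0$. Put $\hat f=f(\hat s,\nu)$. By positive homogeneity, $R$ is the semismoothness remainder
$$R=f(s,0)-\hat f-f'(\hat s,\nu)(s-\hat s,-\nu).$$
So $\|R\|\le2d$, and also $\|R\|\le2\|s\|\le2a$. This settles the case $d\ge a/4$.

Let $d<a/4$. As in [5, (4.12)],
$$\mathcal L_{\hat f}R=\tfrac12\big[(\hat s-s)^2+\nu^2e-(\hat f-|s|)^2\big].$$
The right side has norm at most $\sqrt2d^2$. Label the eigenvalues so that $|\lambda_2|=a$, $|\lambda_1|=b$ and $|\hat\lambda_i-\lambda_i|\le\sqrt2d$. Then $|\hat\lambda_2|\ge a/2$, so $\mathcal L_{\hat f}\succeq(a/4)I$ on $\hat u_1^\perp$. The component of $R$ in $\hat u_1^\perp$ thus has norm at most $4\sqrt2d^2/a$. If $|\hat\lambda_1|\ge a/4$, the same bound holds for all of $R$.

Otherwise put $\omega=\hat\lambda_1(\hat\lambda_1^2+\nu^2)^{-1/2}$. The remaining component is
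$$\sqrt2\,\hat u_1^TR=\sqrt2\sum_{i=1}^2(|\lambda_i|-\omega\lambda_i)\,u_i^T\hat u_1.$$
We have $\|s-\hat s\|^2=\sum_{i,j}(\lambda_i-\hat\lambda_j)^2u_i^T\hat u_j$ and $0\le u_i^T\hat u_j\le1/2$. Hence $u_2^T\hat u_1\le16d^2/(9a^2)$, and the term $i=2$ is at most $5.1d^2/a$.

The term $i=1$ is at most $\sqrt2b$. If $d<b/4$, then $\hat\lambda_1$ has the sign of $\lambda_1$ and $|\hat\lambda_1|\ge b/2$. In that case $1-|\omega|\le2\nu^2/b^2$, so this term is at most $\sqrt2\nu^2/b$. $\square$

## 6 Iteration bounds for two Newton methods

By Theorem 5.1, convergence can slow down whenever the error reaches the size of an eigenvalue of $s^*$. The next lemma counts the total delay. Let $0<\epsilon<1$ and $L=\log_2(1/\epsilon)$.

Suppose we are given a list of $m$ nonnegative *marks*. Of these, $r$ are called *principal*, including a largest one. Given numbers $E_k\ge0$, call a mark *large at $k$* if it exceeds $4E_k$, and *small* otherwise. Let $a_k$ be the least large principal mark and $b_k$ the least large mark, with value $\infty$ if there is none. Let $\tau_k$ be the Euclidean norm of the list of small marks.

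**Lemma 6.1** *Let $0<\theta<1$ and $B\ge1$. Suppose that all marks are at most $B$, that $E_{k+1}\le\theta E_k$ for $k\ge0$, and that*
$$E_{k+1}\le B\big(E_k^2/a_k+E_{k-1}^4/b_k+\tau_k\big)\quad\text{for }k\ge1.\tag{6.1}$$
*Then*
$$\sum_{k:\,E_k>0}\big(E_k/a_k+\tau_k^2/E_k^2\big)=O(m),\tag{6.2}$$
*and at most $r\log_2(1+L/r)+O(m)$ indices have $E_k>\epsilon$. The constants depend only on $\theta$ and $B$.*

**Proof.** The contribution of each mark to (6.2) is bounded by two geometric series, which proves (6.2).

Split the indices with $E_k>\epsilon$ into at most $m+1$ stages on which the set of large marks is constant. Discard the indices with $E_k\le2B\tau_k$. By (6.2) there are $O(m)$ of them. Within a stage, $a_k=a$, $b_k=b$ and $\tau_k$ are constant, and the retained indices form an initial segment. If $k\ge1$ and $k+1$ both belong to this segment, then
$$E_{k+1}\le2B(E_k^2/a+E_{k-1}^4/b).$$
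In particular, a stage without large marks retains at most two indices.

In any other stage put $z_k=4BE_k/a$ and $\beta=b/(2a)\le1/2$. Then $z_k<2B\beta$. After dropping $O(1)$ indices and renumbering, we have
$$z_0,z_1\le\beta,\qquad z_{i+1}\le\frac{z_i^2}2+\frac{z_{i-1}^4}{2\beta}.$$
By induction, $z_i\le\beta^{(1+2^i)/3}$. Let $b'$ be the maximum of $4\epsilon$ and the small marks. Then $b'\le4E_k<b$ throughout the stage, so $z_i\ge b'/(2a)$. The stage therefore retains at most
$$O(1)+\log_2\log_2(2a/b')-\log_2\log_2(2a/b)$$
indices.

The value of $b$ in the next stage is at most $b'$. Hence, over the stages with a common value of $a$, the logarithmic terms sum to at most $\log_2(1+\log_2(a/a'))$. Here $a'$ is the next value of $a$, or $4\epsilon$ if there is none. There are at most $r$ values of $a$, and $\sum\log_2(a/a')\le L+\log_2B$. Concavity of the logarithm completes the proof. $\square$

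We take as marks the absolute values of the $2p$ eigenvalues of $s^*$, with the larger one in each block principal. They are at most $\sqrt2$. Suppose that each block is smoothed with parameter $\nu_k/\sqrt p$ and that $\|(s^k-s^*,\nu_k)\|\le E_k$. Let $J_k$ be the resulting block diagonal Jacobian at $s^k$, and put $R_k=|s^*|-J_ks^*$. Applying Theorem 5.1 to each block gives
$$\|R_k\|\le2E_k,\qquad\|R_k\|\le11E_k^2/a_k+2\nu_k^2/b_k+2\tau_k.\tag{6.3}$$

We first consider Algorithm 5.1 of [5], started at $x^0=0$, $\mu_0>0$ and run with unit steps. It uses $H(x,\mu)=(\Phi(x,\mu),\mu)$, where $\Phi=\frac12(t-\sqrt{s^2+4\mu^2e})$ block by block. It sets
$$\mu_{k+1}=\gamma\mu_0\min\{1,\|H(x^k,\mu_k)\|^2\}$$
and chooses $x^{k+1}$ so that the linearization of $\Phi$ at $(x^k,\mu_k)$ vanishes at $(x^{k+1},\mu_{k+1})$.

**Theorem 6.2** *Let $\alpha\le1/8$, $0<\mu_0\le1/(4\sqrt p)$ and $0<\gamma\le1/100$. On every problem in $\mathcal P_\alpha$, this method reaches $\|x^k-x^*\|\le\epsilon$ within*
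$$(p+1)\log_2\Big(1+\frac L{p+1}\Big)+O(p)$$
*iterations. The implied constant is absolute.*

**Proof.** Put $\nu_k=2\sqrt p\,\mu_k$ and $E_k=\|t^k-t^*\|/8+\nu_k$, so that $\|(s^k-s^*,\nu_k)\|\le E_k$. By homogeneity, the Newton equation reads
$$t^{k+1}=J_ks^{k+1}+\nu_{k+1}g_k,$$
where $g_k$ is the derivative with respect to $\nu$ and $\|[J_k\ \ g_k]\|\le1$. It is uniquely solvable because $\|J_kA\|<1$. Subtracting $t^*=J_ks^*+R_k$ gives $\|t^{k+1}-t^*\|\le E_{k+1}+\|R_k\|$. Hence
$$7E_{k+1}\le\|R_k\|+8\nu_{k+1}.$$

Since $\|H(x^k,\mu_k)\|\le5E_k$, we have $8\nu_{k+1}\le E_k^2$. Also $t^0-t^*=-2(I+A)^{-1}x^*$, so $E_0\le2/7+1/2<1$. The first bound in (6.3) now gives $E_{k+1}\le E_k/2$.

Add the number 8 as one more principal mark. It is always large, so $E_k^2\le8E_k^2/a_k$. The second bound in (6.3) then gives (6.1) with $B=8$. Since $\|x^k-x^*\|\le8E_k$, the result follows from Lemma 6.1 with $r=p+1$ and accuracy $\epsilon/8$. $\square$

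The extra mark comes from the smoothing parameter. Setting that parameter to zero and adding a safeguard gives the optimal count for every $\alpha$. For a point with $s=At+c$, let $E(s,t)=\|t-|s|\|/(1-\alpha)$.

**Algorithm 6.3**

**Step 0.** *Query the point $(s^0,t^0)$ with $t^0=0$. Set $k=0$.*

**Step 1.** *If $E_k:=E(s^k,t^k)\le\epsilon$, output $s^k_+$ and stop.*

**Step 2.** *Query the solution of $t=J_ks$, where $\nu_k=0$. If its value of $E$ is at most $\alpha E_k$, take it as $(s^{k+1},t^{k+1})$. Otherwise query and take the point with $t^{k+1}=|s^k|$.*

**Step 3.** *Increase $k$ by one and return to Step 1.*

**Theorem 6.4** *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following properties. On every problem in $\mathcal P_\alpha$, Algorithm 6.3 attains error at most $\epsilon$ with at most*
$$\bar k=p\log_2(1+L/p)+C_\alpha p$$
*queries. If all $n_j\ge2\bar k+4$, then every Newton-type method with error at most $\epsilon$ needs at least $p\log_2(1+L/p)-C_\alpha p$ queries.*

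**Proof.** For every point with $s=At+c$,
$$\|s-s^*\|\le\|t-t^*\|\le E(s,t)\le\frac{2\|t-t^*\|}{1-\alpha}.$$
So the output has error at most $\epsilon$, and (6.3) applies. The Newton point in Step 2 satisfies $(I-J_kA)(t-t^*)=-R_k$. With $B=22/(1-\alpha)^2$, its value of $E$ is therefore at most $B(E_k^2/a_k+\tau_k)$. The alternative point has $E\le\alpha E_k$, and it is used only when the Newton point is worse. Hence Lemma 6.1 applies with $\theta=\alpha$ and $r=p$.

A second query in Step 2 occurs only if $E_k/a_k+\tau_k/E_k>\alpha/B$. By (6.2) this happens $O_\alpha(p)$ times, which proves the upper bound.

For the lower bound, suppose that $k\le\bar k$ queries suffice, and put $\lambda=\log_2(128/\alpha)$. Theorem 4.1 gives $L\le3\lambda p\,2^{k/p}$. Hence $1+L/p\le4\lambda2^{k/p}$, that is,
$$k\ge p\log_2(1+L/p)-p\log_2(4\lambda).\qquad\square$$

For the plain semismooth Newton iteration $t^{k+1}=J_ks^{k+1}$, with $\nu_k=0$, the same loss already occurs on three-dimensional cones.

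**Example 6.5** Let all $n_j=3$, and let $e_j,g_j,w_j$ be the coordinate vectors of block $j$. Fix an integer $m\ge1$ and put
$$\kappa=\frac\alpha{8p},\qquad\sigma_j=\tfrac12\kappa^{(j-1)2^m},\qquad A=-\frac\alpha p\Big(\sum_jw_j\Big)\Big(\sum_je_j\Big)^T.$$
Choose $c$ so that $s^*=\sum_j\sigma_jg_j$. Every iterate has the form $s=s^*+y\sum_jw_j$. With $\rho_j=(\sigma_j^2+y^2)^{1/2}$, the Newton step is
$$\Big(1+\frac\alpha p\sum_j\frac y{\rho_j}\Big)y_{\rm new}=\frac\alpha p\sum_j\sigma_j\Big(1-\frac{\sigma_j}{\rho_j}\Big).$$
For $y>0$ this gives $y_{\rm new}\ge\kappa\min\{\sigma_j,y^2/\sigma_j\}$ for every $j$. If $y\ge\sigma_j$, then $y\ge\sigma_{j+1}$ still holds $m$ steps later. Starting from $y=1/2$, the error after $pm$ steps is therefore at least $y/2\ge\frac14\kappa^{p2^m}$. Each cone restarts the doubling of correct digits.

These worst-case bounds are compatible with quadratic convergence on each single problem. We have not determined the complexity for symmetric $M$, for randomized methods, or when products with $M^T$ are allowed.
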